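# A Sharp Spectral Threshold for Sobolev Consistency of the Fuzzy Regularized Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fuzzy Regularized estimator of Ferrari-Trecate and Rovatti is consistent in Sobolev norms for Modified Bessel membership functions. We determine how far this extends to positive membership functions whose spectral density lies between multiples of $(1+\omega^2)^{-M}$ and $(1+\omega^2)^{-m}$, with $m$ a positive integer. On regular grids in any dimension, consistency of integer order $s\le m$ can be achieved for the whole class if and only if $M+s\le 3m$. Beyond this threshold, for a generic membership function, the error on $N$ noisy samples is at least $N^{M+s-3m-o(1)}$ along a subsequence. This holds for every target in the reproducing kernel Hilbert space and for all regularization parameters up to order $N$, although the underlying Regularization Network is consistent. For one input and uniform random sampling we obtain the same threshold, leaving the case of equality open.

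*Key words:* Fuzzy system models, Regularization Networks, Kernel interpolation, Lower bounds.

## 1 Introduction

Fuzzy systems can approximate a function together with its derivatives when exact samples are available [13], [5]. For noisy samples, Ferrari-Trecate and Rovatti [6] introduced the Fuzzy Regularized (FR) estimator, which places a concept of fixed width at each data point. It filters the data with a Regularization Network (RN), multiplies the result by a correcting function, and interpolates the product by translates of the truth function. The correcting function compensates for the denominator of the fuzzy system.

For Modified Bessel membership functions of order $r$ ($MB_r$), it is proved in [6] that the FR estimator is consistent in the Sobolev norm of order $r-1$. The proof starts from a theorem on RNs [3], [6, Theorem 1] that covers many more kernels: their eigenvalues need only lie between multiples of $i^{-2M}$ and $i^{-2m}$, for unrelated exponents. The passage to fuzzy systems uses the fact that the Hilbert space of an $MB_r$ kernel is closed under multiplication. This raises the question of whether FR estimators inherit consistency from RNs in general and, if not, how large a gap between $m$ and $M$ they tolerate.

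As far as we know, later work does not answer this question. Consistency and rates for RNs are well understood [15], [7], but these results do not control the interpolation step. Stability of kernel interpolation, and its convergence outside the Hilbert space of the kernel, are known for quasi-uniform points when the two spectral exponents coincide [12], [2], [4]. On the negative side, interpolating unfiltered noise is inconsistent in Sobolev norms [18], and an irregular spectrum can enlarge the uniform norm of the ridge regression operator [10]. Neither result applies here, since the function being interpolated has been filtered and does converge.

Our main result is a lower bound. For a generic membership function with spectral exponents $m<M$, and integers $0\le s\le m$, the FR error of order $s$ is at least $N^{M+s-3m-o(1)}$ along a subsequence. The bound holds on grids in any dimension and for uniform random sampling in one dimension. It is uniform over regularization parameters up to order $N$, so it also applies to data-based tuning in that range, a problem raised in [6]. In particular, there are bell-shaped membership functions, arbitrarily close to $MB_2$, for which the FR estimator diverges in $\mathbb L^2$ even when the target is zero.

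We also prove the converse. Every membership function in the class gives a consistent estimator if $M+s\le3m$ on grids, or if $M+s<3m$ for one-dimensional random sampling.

The threshold has the following informal explanation. Down to the sampling scale, the interpolated product has $2m$ derivatives, by the doubling of smoothness familiar from [14]. Interpolation can amplify its fine structure by $N^{M-m}$, and each derivative in the error norm costs another factor $N$. The difficulty is to show that a single kernel can both produce this fine structure and amplify it, in almost $N$ independent directions.

Section 2 introduces the class of membership functions and recalls the facts needed about RNs. Section 3 states and discusses the results and closes with an example. The proofs are collected in the Appendices.

## 2 Preliminaries

Let $C=[0,1]^n$. A function $f:C\to\mathbb R$ is observed through
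$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N.$$
The errors are independent centered Gaussian variables of variance $\sigma^2>0$, independent of the nodes $x_i$. We consider two sampling schemes.

**Assumption 1.** The nodes form the grid $\{0,1/K,\dots,1\}^n$, so that $N=(K+1)^n$.

**Assumption 2.** We have $n=1$, and $x_1,x_2,\dots$ are independent and uniform on $[0,1]$.

Write $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and let $|c|$ be the Euclidean norm of a vector. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants independent of $N$. Throughout, $m\ge1$ and $0\le s\le m$ are integers, $M\ge m$ is real, and
$$\kappa=M+s-3m .$$

**Definition 1.** *For $0<l<L$, the class $\mathcal M_{l,L}(m,M)$ consists of the functions $g(x)=\int_{\mathbb R}S(\omega)e^{\mathrm i\omega x}d\omega$ that are positive on $[-1,1]$ and whose spectral density $S$ is even and satisfies*
$$l\langle\omega\rangle^{-2M}\le S(\omega)\le L\langle\omega\rangle^{-2m}.\tag{1}$$
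*The union of these classes over $l,L$ is denoted by $\mathcal M(m,M)$.*

The even densities satisfying (1) form a complete metric space under the $\mathbb L^1$ distance, and $\mathcal M_{l,L}(m,M)$ is a nonempty open subset of it. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem it then holds on a dense set. The $MB_r$ function of width $\tau$ has density proportional to $(1+\tau^2\omega^2)^{-r}$, so it belongs to $\mathcal M(r,M)$ for every $M\ge r$.

The truth function of a concept is $G(x)=\prod_{j=1}^n g(x^{(j)})$. Let $\mathcal H_G$ be the Reproducing Kernel Hilbert Space of $G(x-z)$ on $C$, with norm $\|\cdot\|_G$. As in [6], errors are measured by
$$\|u\|_s^2=\sum_{|\alpha|_\infty\le s}\int_C(D^\alpha u)^2 .$$
This is the norm of the $n$-th Hilbert tensor power of the Sobolev space $H^s[0,1]$.

For $n=1$, (1) gives continuous inclusions $H^M\subset\mathcal H_G\subset H^m$. In every dimension,
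$$\|u\|_m\lesssim\|u\|_G,\qquad \|uv\|_s\lesssim\|u\|_m\|v\|_s.\tag{2}$$
The first inequality follows by taking tensor products. The second follows from Leibniz's rule and the inclusion $H^1\subset\mathbb L^\infty$ in each variable.

### 2.1 Regularization networks

For a function $k$ and $c\in\mathbb R^N$, put $k*c=\sum_i c_ik(\cdot-x_i)$, and let $[k]$ be the matrix with entries $k(x_i-x_j)$. With $G_N=[G]$, the RN with parameter $\rho\ge0$ is
$$f_{\rho N}=G*\theta,\qquad \theta=(G_N+\rho I)^{-1}y.$$
We also set
$$D_N(x)=\frac1N\sum_{i=1}^N G(x-x_i),\qquad \gamma(x)=\int_C G(x-z)\,dz .$$
The next result is standard (compare [15]). We include its proof to show that it needs no relation between $m$ and $M$.

**Proposition 1.** *Let $g\in\mathcal M(m,M)$. Under Assumption 1, and with probability one under Assumption 2, $\|1/D_N-1/\gamma\|_m\to0$. Moreover, if $\rho/N\to0$ and $\rho^2/N\to\infty$, then $\mathbb E_\epsilon\|f_{\rho N}-f\|_G^2\to0$ for all $f\in\mathcal H_G$.*

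*Proof.* Define operators on $\mathcal H_G$ by $\Sigma_Nu=N^{-1}\sum_i u(x_i)G(\cdot-x_i)$ and $\Sigma u=\int_Cu(z)G(\cdot-z)dz$. Convergence of Riemann sums, or the strong law in Hilbert spaces, gives $D_N\to\gamma$ in $\mathcal H_G$ and $\Sigma_N\to\Sigma$ in Hilbert–Schmidt norm. The function $\gamma$ is a tensor product of positive $H^m$ functions. It is therefore invertible in the Banach algebra defined by $\|\cdot\|_m$, and the first claim follows.

With $\lambda=\rho/N$, the bias has norm $\|\lambda(\Sigma_N+\lambda)^{-1}f\|_G$, which increases with $\lambda$. Its upper limit is thus at most $\|\lambda_0(\Sigma+\lambda_0)^{-1}f\|_G$ for every $\lambda_0>0$. This tends to zero with $\lambda_0$ because $\Sigma$ is injective. The variance is $\sigma^2\operatorname{tr}\big(G_N(G_N+\rho I)^{-2}\big)\le\sigma^2NG(0)/\rho^2$. $\square$

## 3 Fuzzy Regression and the Consistency Threshold

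We use the estimator of [6, Definition 3], with $g$ in place of an $MB_r$ function.

**Definition 2.** *Let $\Gamma_N=\operatorname{diag}\{\gamma(x_i)\}$. The FR estimate is*
$$h_{\rho N}(x)=\frac{\sum_i\beta_iG(x-x_i)}{\sum_iG(x-x_i)},\qquad \beta=NG_N^{-1}\Gamma_N(I+\rho G_N^{-1})^{-1}y .$$

Let $\mathcal I_Nu$ be the interpolant of $u$ at the nodes by a function of the form $G*c$. Then
$$D_Nh_{\rho N}=\mathcal I_N(\gamma f_{\rho N})=T_N\theta,\qquad T_N\theta:=G*(G_N^{-1}\Gamma_NG_N\theta).\tag{3}$$

Our main result is the following.

**Theorem 1.** *Let $M>m$ and $0<l<L$. A generic $g\in\mathcal M_{l,L}(m,M)$ has the following property under Assumption 1, and for almost every sequence of nodes under Assumption 2. There is an infinite set $\mathcal N$ of sample sizes such that, for every $f\in\mathcal H_G$, with probability one over the noise,*
$$\liminf_{N\to\infty,\;N\in\mathcal N}\ \frac1{\log N}\,\log\inf_{0\le\rho\le NG(0)}\|h_{\rho N}-f\|_s\ \ge\ M+s-3m .\tag{4}$$

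For large $N$, the range in (4) contains every choice with $\rho/N\to0$, and hence every choice allowed in [6]. The infimum is taken after the data have been observed, so $\rho$ may depend on the data and even on $f$.

The next theorem shows that the threshold is sharp and that, on grids, so is the exponent of divergence.

**Theorem 2.** *Let $g\in\mathcal M(m,M)$.*

*a. Suppose that Assumption 1 holds and $\kappa\le0$. There is a deterministic positive sequence $\lambda_N\to0$ such that, for every deterministic choice of $\rho$ with $\rho/N\ge\lambda_N$ and $\rho/N\to0$,*
$$\lim_{N\to\infty}\mathbb E_\epsilon\|h_{\rho N}-f\|_s^2=0\qquad\text{for all }f\in\mathcal H_G.\tag{5}$$

*b. Under Assumption 2 and $\kappa<0$, the same conclusion holds with probability one.*

*c. Under Assumption 1 and $\kappa>0$, the choice $\rho=NG(0)$ gives $\mathbb E_\epsilon\|h_{\rho N}-f\|_s^2=o(N^{2\kappa})$ for all $f\in\mathcal H_G$.*

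By Fatou's lemma, (4) with $\kappa>0$ forces the mean square error to diverge along $\mathcal N$. We obtain an exact criterion.

**Corollary 1.** *Under Assumption 1, every $g\in\mathcal M(m,M)$ admits a choice $\rho=o(N)$ satisfying (5) if and only if $M+s\le3m$.*

At the order $s=m-1$ used in [6], the condition reads $M\le2m+1$. There is no conflict with the theorem of [6], which concerns $MB_r$ functions, for which one can take $m=M=r$. However, for $n=1$ the inclusions $H^M\subset\mathcal H_G\subset H^m$ place the $i$-th eigenvalue of the kernel between multiples of $i^{-2M}$ and $i^{-2m}$. All our counterexamples therefore satisfy the eigenvalue hypothesis of the RN theorem quoted in [6]. That hypothesis does not suffice for the fuzzy estimator, even in $\mathbb L^2$.

As an example, take the $MB_2$ function $(1+2|x|)e^{-2|x|}$ and the target $\sin(2\pi x^{(1)})\cos(2\pi x^{(2)})$ from the experiments of [6], and sample on a grid. Choose $m=2$, $M=7$ and $s=0$, so that $\kappa=1$. Under (1), convergence of densities in $\mathbb L^1$ implies uniform convergence of $g$, $g'$ and $g''$. Also, multiplying $g$ by a constant only rescales $\rho$.

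Theorem 1 thus provides membership functions, arbitrarily close to $MB_2$ together with two derivatives, that have $g(0)=1$ and are positive and strictly decreasing on $[0,1]$. For them the RN of Proposition 1 converges in $\|\cdot\|_2$. Yet along a subsequence the $\mathbb L^2$ error of the FR estimate is at least $N^{1-o(1)}$ for all $\rho\le N$. No such example exists with $M\le6$.

## 4 Conclusions

On grids, consistency passes from the RN to the FR estimator throughout $\mathcal M(m,M)$ exactly when $M+s\le3m$. For random sampling in one dimension only the case of equality is left undecided. We have not determined the threshold for random sampling with several inputs.

The counterexamples come from a category argument and have irregular spectra. They show that the shape and smoothness of a membership function do not certify the FR rule. They do not exclude other rules for choosing the coefficients $\beta_i$.

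## Appendix A

This Appendix collects elementary estimates for $n=1$. We fix a small $\delta>0$. In an exponent, $O(\delta)$ has a constant that depends only on $m$ and $M$. Statements are meant for large $N$.

Put $\hat c(\omega)=\sum_ic_ie^{-\mathrm i\omega x_i}$. If $k$ has spectral density $S_k$, then
$$(k*c)(x)=\int S_k(\omega)\hat c(\omega)e^{\mathrm i\omega x}d\omega,\qquad c'[k]c=\int S_k|\hat c|^2 .$$
To *split $k$ at $R$* means to separate the frequencies $|\omega|\le R$ from the others.

**Regular nodes.** Let $\Delta=N^{\delta-1}$. Call the nodes *regular* if they are $N^{-4}$-separated and every subinterval of $[0,1]$ of length $\Delta$ contains between $1$ and $3N^\delta$ of them. Grids are regular. Random nodes are almost surely regular for all large $N$, by Chernoff's bound, a union bound over pairs, and the Borel–Cantelli lemma. The rest of this Appendix concerns regular nodes.

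For $q$-separated points, one has $\int_I|\hat c|^2\asymp|c|^2/q$ on every interval $I$ of length $4\pi/q$ [11]. Taking $q=N^{-4}$ and using (1) gives
$$\|G_N^{-1}\|\le N^{O(1)}.\tag{6}$$
Dividing the nodes into $O(N^\delta)$ families that are $\Delta$-separated, and using the Cauchy–Schwarz inequality, gives
$$\int_I|\hat c|^2\lesssim N|c|^2\qquad\text{if }|I|\le1/\Delta.\tag{7}$$

**Sampling inequality.** For integers $t\ge1$ and $0\le j\le t$,
$$\|u\|_j\lesssim\Delta^{t-j}\|u^{(t)}\|_0+\Delta^{1/2-j}\Big(\sum_iu(x_i)^2\Big)^{1/2}.\tag{8}$$
Inequalities of this kind are standard [17]. To obtain (8), cut $[0,1]$ into intervals of length between $2t\Delta$ and $4t\Delta$. On each, compare $u$ with its polynomial interpolant at $t$ nodes that are $\Delta$-separated. In particular,
$$\|\mathcal I_Nu-u\|_s\lesssim\Delta^{m-s}\|\mathcal I_Nu-u\|_m.\tag{9}$$
On the grid, (8) and (9) also hold with $\Delta=1/K$.

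**Compact families.** On $\mathcal H_G$ the map $\mathcal I_N$ is an orthogonal projection. The translates of $g$ span a dense subspace and depend continuously on their centers. Hence, for relatively compact $\mathcal F\subset\mathcal H_G$,
$$\sup_{u\in\mathcal F}\|\mathcal I_Nu-u\|_G\to0,\quad\text{uniformly over regular nodes.}\tag{10}$$

**Approximate rank.** A quantity is *negligible* if it is $O(N^{-Q})$ for every $Q$. An operator has *approximate rank* $r$ if it differs by a negligible operator from one of rank at most $r$.

Suppose that $\|S_k\|_{\mathbb L^1}\lesssim1$ and that $S_k$ is supported on $P$ intervals of length $R$ inside $[-N^2,N^2]$. Then the map $c\mapsto k*c\in H^m$ and the matrix $[k]$ have approximate rank
$$O\big(P(R+\log^2N)\big).\tag{11}$$
Indeed, on an interval with center $\omega_0$, replace $e^{-\mathrm i(\omega-\omega_0)x_i}$ by its first $d=\lceil3R+\log^2N\rceil$ Taylor terms. The error is at most $R^d/d!\le(e/3)^d$.

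Finally, $a_1(T)\ge a_2(T)\ge\dots$ denote the singular values of $T$. Unless stated otherwise, function-valued operators map into the space with norm $\|\cdot\|_s$. We use repeatedly that $a_{i+j-1}(T+T')\le a_i(T)+a_j(T')$.

## Appendix B

This Appendix proves Theorem 1. Lemma 2 constructs kernels whose translates have many combinations that are far larger between the nodes than at the nodes. Lemma 3 forces the FR rule to excite these combinations.

Random sampling requires a preliminary comparison between the kernels
$$\operatorname{sinc}t=\frac{\sin\pi t}{\pi t},\qquad \operatorname{dir}_\ell t=\frac{\sin\pi t}{\ell\sin(\pi t/\ell)}=\frac1\ell\sum_{|j|<\ell/2}e^{2\pi\mathrm ijt/\ell},$$
where $\ell\ge3$ is odd. A related low-rank comparison for equispaced points appears in [8].

**Lemma 1.** *Let $t_1,\dots,t_\nu$ lie in an interval $I$ of length $\ell$, and let $J\ge1$ be an integer. There is a subspace of $\mathbb R^\nu$ of codimension $O(J\log\ell)$ on which, with absolute constants,*
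$$\sup_{t\in\mathbb R}\Big|\sum_ic_i\operatorname{sinc}(t-t_i)-\mathbf 1_I(t)\sum_ic_i\operatorname{dir}_\ell(t-t_i)\Big|\lesssim2^{-J}\sum_i|c_i| .$$

*Proof.* Partition $I$ into two end pieces of length one and $O(\log\ell)$ inner pieces. Choose each inner piece to have half-length at most $\varrho/4$, where $\varrho\ge1$ is the distance from its center $z_0$ to the ends of $I$.

On each end piece require $\sum c_it_i^j=0$ for $0\le j<J$, the sum running over that piece. The $J$-th derivatives of both kernels are bounded by $\pi^J$. The piece therefore contributes $O(\pi^J/J!)\sum|c_i|$.

On an inner piece, write the difference of the kernels as $\sin\pi(t-z)\,r_t(z)$, where
$$r_t(z)=\frac1{\pi(t-z)}-\frac{\mathbf 1_I(t)}{\ell\sin(\pi(t-z)/\ell)} .$$
The function $r_t$ is holomorphic and $O(1/\varrho)$ on $|z-z_0|\le\varrho/2$. This is clear for $t\notin I$. For $t\in I$, the point $w=(t-z)/\ell$ satisfies $|w|\le1-\varrho/(2\ell)$, and $1/(\pi w)-1/\sin\pi w$ is holomorphic and $O(1/(1-|w|))$ in the unit disc.

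So on the piece, $r_t$ is within $O(2^{-J})$ of a polynomial of degree less than $J$. It suffices to require there that $\sum c_it_i^j\cos\pi t_i=\sum c_it_i^j\sin\pi t_i=0$ for $0\le j<J$. $\square$

**Lemma 2.** *Let $n=1$ and $\mu>0$, and fix either sampling scheme. For infinitely many $N$ there is a nonrandom function $k_N$ whose spectral density is even, nonnegative, $O(1/N)$ and supported in $|\omega|\le3\pi N$, with the following property. With probability tending to one, there is a subspace $V\subset\mathbb R^N$ with $\dim V\ge N^{1-\delta}$ on which*
$$\big|[k_N]c\big|\lesssim N^{-2\mu}|c|,\qquad \|k_N*c\|_0\gtrsim N^{-\mu-1/2-\delta}|c| .\tag{12}$$

*Proof under Assumption 1.* Fix an odd integer $d\ge\mu/\delta$ and put $\bar d=d+1$. Take $K=\bar dP$ with $P$ odd, and set $\eta=K^{-\mu/d}\ge K^{-\delta}$. Define
$$p(x)=\frac1P\sum_{|j|<P/2}e^{2\pi\mathrm i\bar djx},\qquad k_N(x)=\eta\,p(x)\int_{-1}^1e^{\mathrm i(\eta\zeta+2\pi K\operatorname{sgn}\zeta)x}d\zeta .$$
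The density of $k_N$ equals $1/P$ on a symmetric union of disjoint intervals in $|\omega|\le3\pi K$, and vanishes elsewhere.

Let $\zeta_1,\dots,\zeta_d$ be the zeros of the Legendre polynomial of degree $d$. Put
$$q(z)=\prod_{j=1}^d\big(z-e^{-\mathrm i\eta\zeta_j/\bar d}\big)=\sum_{j=0}^dq_jz^j .$$
The $q_j$ are real because the $\zeta_j$ are symmetric about zero. Given $b\in\mathbb R^P$, assign the coefficient $b_iq_j$ to the node $(i+jP)/K$, for $0\le i<P$ and $0\le j\le d$. Assign zero to the last node. These vectors $c$ form a space $V$ of dimension $P\asymp N$, and $|c|\asymp|b|$.

Since $p$ has period $1/\bar d$,
$$(k_N*c)(x)=\eta\sum_ib_i\,p\big(x-\tfrac iK\big)\Big(e^{2\pi\mathrm iKx}F_+\big(x-\tfrac iK\big)+e^{-2\pi\mathrm iKx}F_-\big(x-\tfrac iK\big)\Big),\tag{13}$$
where $F_+(t)$ and $F_-(t)$ are the integrals of $e^{\mathrm i\eta\zeta t}q(e^{-\mathrm i\eta\zeta/\bar d})$ over $\zeta\in[0,1]$ and $\zeta\in[-1,0]$.

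For $|t|\le1$, this integrand vanishes at the $\zeta_j$, and its $2d$-th derivative in $\zeta$ is $O(\eta^{2d})$. The error formula for Gauss quadrature gives $F_++F_-=O(\eta^{2d})$. On the other hand,
$$F_+=\alpha\eta^d+O(\eta^{d+1}),\qquad \alpha=(-\mathrm i/\bar d)^d\int_0^1\prod_j(\zeta-\zeta_j)\,d\zeta .$$
Here $\alpha\ne0$, because a Legendre polynomial of odd degree has nonzero integral over $[0,1]$.

At a node, $e^{2\pi\mathrm iKx}=1$, and $p(x-i/K)$ equals one for exactly one $i$ and zero for the others. Hence $|[k_N]c|\lesssim\eta^{2d+1}|b|$.

For general $x$, the large bracket in (13) is $2\mathrm i\alpha\eta^d\sin2\pi Kx+O(\eta^{d+1})$. Orthogonality gives
$$\Big\|\sin(2\pi Kx)\sum_ib_i\,p(x-i/K)\Big\|_0^2=\frac{|b|^2}{2P}.$$
We also have $\sum_i|p(x-i/K)|\lesssim\log P$ and $\int_0^1|p|\lesssim P^{-1}\log P$. By Schur's test, the remainder contributes $O(\eta^{d+2}P^{-1/2}\log P)|b|$ to the norm of (13). Since $\eta\log P\to0$, we get $\|k_N*c\|_0\gtrsim\eta^{d+1}P^{-1/2}|b|$. This proves (12).

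*Proof under Assumption 2.* Take $k_N(x)=\operatorname{sinc}(Nx)$ and rescale the nodes to $t_i=Nx_i$. We first select suitable values of $N$.

Let $u$ be a large odd integer and $\ell=u^7$. For a Poisson process of unit intensity on an interval of length $\ell$, with $\nu$ points, form the matrix $\mathbf D=(\operatorname{dir}_\ell(t_i-t_j))$. Let $n(\tau)$ be the expected number of its eigenvalues in $[0,e^{-\tau}]$.

For exactly $\ell$ independent uniform points, $\det\mathbf D=\ell^{-\ell}\prod_{i<j}|z_i-z_j|^2$ with $z_i=e^{2\pi\mathrm it_i/\ell}$. Thus $\mathbb E\log\det\mathbf D=-\ell\log\ell$, as in [16, Theorem 2]. The positive parts of the logarithms of the eigenvalues sum to at most $\operatorname{tr}\mathbf D=\ell$. So the expected count for $\ell$ points is at most $\ell(1+\log\ell)/\tau$. By interlacing, passing to the Poisson sample adds at most $\mathbb E(\nu-\ell)_+\le\sqrt\ell$. Hence
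$$n(u^2)\lesssim u^5\log u.\tag{14}$$

For a lower bound, cut the interval into $u^4$ subintervals of length $u^3$. On each, impose the $u^3$ linear conditions $\sum c_i\operatorname{dir}_{u^3}(\cdot-t_i)\equiv0$, together with those of Lemma 1 for $J=3u$. A Poisson variable of mean $u^3$ exceeds $u^3+u^{3/2}$ with probability bounded away from zero. Since $u\log u=o(u^{3/2})$, the remaining space has expected dimension $\gtrsim u^{3/2}$.

Take the direct sum of these spaces, and impose also the conditions of Lemma 1 for the whole interval with $J=3u$. On the resulting space, $c'\mathbf Dc\lesssim8^{-u}\nu|c|^2$, and so $c'\mathbf Dc\le e^{-u}|c|^2$ if $\nu\le2\ell$. As $\mathbb E[\nu\mathbf 1_{\nu>2\ell}]\to0$, the min–max principle gives
$$n(u)\gtrsim u^{11/2}.\tag{15}$$

By (14) and (15), some integer $\tau\in[u,u^2)$ satisfies $n(\tau)-n(\tau+1)\gtrsim u^{7/2}$. Let $N$ be the least multiple of $\ell$ exceeding $e^{\tau/(2\mu)}$. Then $e^{-\tau}\asymp N^{-2\mu}$, $\ell\lesssim\log^7N$, and $2^{-u^3}$ is negligible.

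Now take a Poisson process on $[0,N]$ and cut this interval into blocks $B$ of length $\ell$. In each block, take the span of the eigenvectors of $\mathbf D$ with eigenvalues in $(e^{-\tau-1},e^{-\tau}]$. Intersect it with the subspace of Lemma 1 for $J=u^3$, and call the result $V_B$. The dimensions of the $V_B$ are independent and at most $\ell$. Their mean is $\gtrsim u^{7/2}$, because only $O(u^3\log u)$ conditions were imposed. By Chebyshev's inequality they sum to at least $2N/\ell$ with probability tending to one.

Couple the Poisson sample with $N$ independent uniform points by adding or deleting points. With probability tending to one, at most $N^{2/3}$ blocks change. Let $V$ be the direct sum of the $V_B$ over the unchanged blocks. Then $\dim V\ge N/\ell\ge N^{1-\delta}$.

For a unit vector $c\in V$, Lemma 1 shows that on each block $B$ the function $\sum_ic_i\operatorname{sinc}(t-t_i)$ differs negligibly from $\sum_{t_i\in B}c_i\operatorname{dir}_\ell(t-t_i)$. The latter has nodal values $\mathbf Dc_B$, of norm at most $e^{-\tau}|c_B|$. The integral of its square over $B$ is $c_B'\mathbf Dc_B\ge e^{-\tau-1}|c_B|^2$. Summing over blocks and returning to the variable $x$ proves (12). $\square$

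**Lemma 3.** *Let $n=1$ and $M>m$. Let $g_0$ have an even density $S_0\lesssim\langle\omega\rangle^{-2M}$ that satisfies (1) with some constants $l'>l$ and $L'<L$. For small $\delta$ and infinitely many $N$, there are nonrandom even densities $S_N$ satisfying (1), with $S_N\to S_0$ in $\mathbb L^1$, such that the operator (3) built from $S_N$ obeys*
$$a_{\lceil N^{1-13\delta}\rceil}(T_N)\ge N^{\kappa+1/2-O(\delta)}$$
*with probability at least $1/2-o(1)$.*

*Proof.* Apply Lemma 2 with $\mu=M-m$. We work on the event that $V$ exists and the nodes are regular. Put
$$P=\lceil N^{1-3\delta}\rceil,\qquad A=\lceil N^{7\delta}\rceil,\qquad B=\lceil N^{10\delta}\rceil,\qquad w=N^{1-2m-12m\delta},$$
$$\tilde k(x)=\frac{\sin x}{x}\Big(\frac{\sin\pi PAx}{P\sin\pi Ax}\Big)^2,\qquad \bar g=g_0+w(k_N+\tilde k).$$
The density of $\tilde k$ is nonnegative and at most $1/P$. It is supported on $2P-1$ intervals of length two in $|\omega|\lesssim N^{1+4\delta}$. The density added to $S_0$ is therefore nonnegative and $o(1)\langle\omega\rangle^{-2m}$. Write $\bar G=[\bar g]$, and let $Wz=\bar g*(\bar G^{-1}z)$ be the interpolant of the data $z$.

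*Step 1: $W$ has many large singular values.* Split $g_0$ at $R=N^{1-3\delta}$. By (11), the low part of $g_0$ and the function $\tilde k$ both act negligibly on a subspace $V'\subset V$ of dimension at least $N^{1-\delta}/2$. By (7), the high part $g_{\rm hi}$ satisfies
$$\|[g_{\rm hi}]\|\lesssim NR^{-2M},\qquad\|g_{\rm hi}*c\|_0\lesssim\sqrt N R^{-2M}|c| .$$
Combining this with (12), and using $M>m$ and the smallness of $\delta$, we find for $c\in V'$
$$|\bar Gc|\le N^{1-2M+O(\delta)}|c|,\qquad \|\bar g*c\|_0\ge N^{1/2-m-M-O(\delta)}|c| .$$
In particular, $\Delta^{1/2}|\bar Gc|=o(\|\bar g*c\|_0)$. For $s\ge1$, (8) with $j=0$ and $t=s$ then gives $\|\bar g*c\|_s\gtrsim\Delta^{-s}\|\bar g*c\|_0$. This is trivial for $s=0$. Since $W\bar Gc=\bar g*c$,
$$a_i(W)\ge N^{M-m+s-1/2-O(\delta)}\qquad\text{for }i\le N^{1-\delta}/2 .\tag{16}$$

*Step 2: localization.* Although $[\tilde k]$ has low approximate rank, it is nearly the identity on short intervals. We use this to factor the identity through cutoff functions.

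Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_j\chi(x-j)=1$. Let $\mathcal J$ be the set of integers $j$ with $0<j/B<1/2$ and $\operatorname{dist}(j/B,\frac1{2A}\mathbb Z)\ge2/B$. For $j\in\mathcal J$ put
$$\chi_j(x)=\chi(Bx-j),\qquad\varphi_j(x)=\chi_j(x)+\chi_j(1-x),\qquad\Phi_j=\operatorname{diag}\{\varphi_j(x_i)\}.$$

Call a node *exceptional* if it is within $3/B$ of $\frac1{2A}\mathbb Z$, or within $N^{-1-3\delta}$ of another node. Under either scheme, the expected number of such nodes is $O(N^{1-3\delta})$. We may assume that there are at most $N^{1-2\delta}$ of them. At every other node, $\sum_{j\in\mathcal J}\varphi_j=1$.

Let $X_j$ be the set of nonexceptional nodes where $\varphi_j\neq0$. These nodes are $N^{-1-3\delta}$-separated modulo $1/A$. For nodes on the same side of $1/2$, this holds because $2/B\le1/(2A)$. For nodes on opposite sides, the difference is, up to sign, within $2/B$ of $2j/B-1$. That number is at distance at least $4/B$ from $\frac1A\mathbb Z$.

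Now $\tilde k(0)=1$ and $|\tilde k(x)|\le(2AP\operatorname{dist}(x,\frac1A\mathbb Z))^{-2}$. So the submatrix of $[\tilde k]$ on $X_j$ has off-diagonal absolute row sums $O(N^{-2\delta})$. Since $\bar G-w[\tilde k]$ is positive semidefinite, the submatrix of $\bar G$ on $X_j$ has an inverse of norm at most $2/w$. Let $Z_j$ be this inverse, padded with zeros.

For a node of $X_j$, the corresponding row of $\bar GZ_j$ is that of the identity. Therefore $I-\sum_j\Phi_j\bar GZ_j$ has nonzero rows only at exceptional nodes, and
$$W=\sum_{j\in\mathcal J}W\Phi_j\bar GZ_j+\big(\text{an operator of rank at most }N^{1-2\delta}\big).$$
Let $r=\lceil N^{1-12\delta}\rceil$. As $2rB+N^{1-2\delta}<N^{1-\delta}/2$, (16) shows that some $j_0\in\mathcal J$ satisfies
$$a_{2r}(W\Phi_{j_0}\bar G)\ge\frac w{2B}N^{M-m+s-1/2-O(\delta)}\ge N^{\kappa+1/2-O(\delta)}.\tag{17}$$

*Step 3: inserting the cutoffs into the correcting function.* Put $b_j(x)=\chi_j'(x)+\chi_j'(-x)$. This function is even, and for $x\in[0,1]$,
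$$\int_0^1b_j(x-z)\,dz=\int_0^xb_j+\int_0^{1-x}b_j=\varphi_j(x).$$
Its spectral density, which may change sign, is $O(\langle\omega/B\rangle^{-Q})$ for every $Q$. For $\xi\in\{0,1\}^{\mathcal J}$ define
$$g_\xi=\bar g+\vartheta\sum_j\xi_jb_j,\qquad\vartheta=B^{-2M-2}.$$
This changes the density by $O(B^{-1})\langle\omega\rangle^{-2M}$. So the densities of all the $g_\xi$ satisfy (1) and tend to $S_0$ in $\mathbb L^1$, uniformly in $\xi$. The correcting matrix of $g_\xi$ is $\Gamma_\xi=\bar\Gamma+\vartheta\sum_j\xi_j\Phi_j$, where $\bar\Gamma$ is that of $\bar g$.

Let $T_\xi$ be the operator (3) for $g_\xi$, and put $\tilde T_\xi=W\Gamma_\xi\bar G$. Splitting $g_\xi-\bar g$ at $N^{11\delta}$ and using (11) shows that it generates operators of approximate rank $O(N^{11\delta})$. By the resolvent identity, $T_\xi-\tilde T_\xi$ is a sum of three products, each containing such an operator. The other factors are polynomially bounded by (6). Thus $T_\xi-\tilde T_\xi$ has approximate rank $O(N^{11\delta})$.

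If $\xi$ and $\xi'$ differ only at $j_0$, then $\tilde T_\xi-\tilde T_{\xi'}=\pm\vartheta W\Phi_{j_0}\bar G$. By (17),
$$a_r(\tilde T_\xi)+a_r(\tilde T_{\xi'})\ge N^{\kappa+1/2-O(\delta)} .$$
Since $r-O(N^{11\delta})\ge\lceil N^{1-13\delta}\rceil$, at least half of the $T_\xi$ satisfy the asserted bound. This holds on a set of node configurations of probability $1-o(1)$, and the family $\{g_\xi\}$ does not depend on the nodes. By averaging, one fixed $\xi$ succeeds with probability at least $1/2-o(1)$. $\square$

**Proof of Theorem 1.** First let $n=1$ and fix a sampling scheme. Let $\mathcal E_{N,i}$ be the event
$$a_{\lceil N^{1-1/i}\rceil}(T_N)>N^{\kappa+1/2-1/i}.$$
Let $\mathcal U_i$ be the set of $g\in\mathcal M_{l,L}(m,M)$ such that $\mathbb P(\mathcal E_{N,i})>1/3$ for some $N\ge i$.

Under (1), $\|g-\tilde g\|^2_{H^m(\mathbb R)}\lesssim\|S-\tilde S\|_{\mathbb L^1}$. So for fixed distinct nodes, $T_N$ depends continuously on $S$, and Fatou's lemma shows that $\mathcal U_i$ is open.

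The densities $S_0$ allowed in Lemma 3 are dense. To see this, replace a far tail of a given $S$ by $l\langle\omega\rangle^{-2M}$, and take a convex combination that gives small weight to $\frac{l+L}2\langle\omega\rangle^{-2M}$. Lemma 3, with $\delta$ small, then shows that $\mathcal U_i$ is dense.

Let $g$ belong to all the $\mathcal U_i$, for both schemes, and let $N_i$ be the corresponding sample sizes. On the grid, every $\mathcal E_{N_i,i}$ holds. For random nodes, infinitely many of these events occur with probability at least $1/3$. That event is invariant under finite permutations of the nodes, so it has probability one by the Hewitt–Savage law.

On an $n$-dimensional grid, $T_N$ is the $n$-th tensor power of the one-dimensional operator, and $a_{k^n}(T^{\otimes n})\ge a_k(T)^n$. In all cases we obtain an infinite set $\mathcal N$ along which
$$a_k(T_N)\ge N^{\kappa+1/2-o(1)}\qquad\text{for some }k=N^{1-o(1)} .$$

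Condition on the nodes and put
$$\Psi(\rho)=D_N(h_{\rho N}-f)=T_N(G_N+\rho I)^{-1}y-D_Nf .$$
For $\rho\le NG(0)$ we have $\|G_N+\rho I\|\le2NG(0)$. Hence $T_N(G_N+\rho I)^{-1}$ has $k$ singular values of size at least $a=a_k(T_N)/(2NG(0))$.

The projection of $\Psi(\rho)$ on the corresponding singular directions has a Gaussian density bounded by $(2\pi\sigma^2a^2)^{-k/2}$. A ball of radius $t$ in $\mathbb R^k$ has volume at most $(2\pi et^2/k)^{k/2}$. Therefore
$$\mathbb P_\epsilon\big(\|\Psi(\rho)\|_s\le\sigma a\sqrt k/e\big)\le e^{-k/2},\qquad\text{where } a\sqrt k\ge N^{\kappa-o(1)} .$$

Almost surely $|y|\le N$ for large $N$. By (6), which passes to tensor powers, $\Psi$ then has Lipschitz constant $N^{O(1)}$ in $\rho$. A union bound over a net of polynomial size in $[0,NG(0)]$, followed by the Borel–Cantelli lemma, gives $\inf_\rho\|\Psi(\rho)\|_s\ge N^{\kappa-o(1)}$ along $\mathcal N$ with probability one.

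Finally, $\|D_N\|_G\le G(0)^{1/2}$, so (2) gives $\|\Psi(\rho)\|_s\lesssim\|h_{\rho N}-f\|_s$. This proves (4). $\square$

## Appendix C

This Appendix proves Theorem 2. The endpoint $\kappa=0$ needs the following compactness lemma, which is in the spirit of the Logvinenko–Sereda inequalities [9].

**Lemma 4.** *For $A,\varepsilon>0$ there is $\Lambda$ such that*
$$\int_0^1\phi(\omega)|F(\omega-t)|^2d\omega\le\varepsilon\sup_{|z|<A+2}|F(z)|^2+\Lambda\int_0^1\phi|F|^2$$
*for all measurable $0\le\phi\le1$, all real $|t|\le A$, and all entire functions $F$.*

*Proof.* Otherwise, take counterexamples for $\Lambda=1,2,\dots$, normalized so that the supremum is one. Along a subsequence, $t$ converges, $\phi$ converges weak-$*$, and $F$ converges locally uniformly in the disc. The limits satisfy $\int\phi|F|^2=0$ and $\int\phi|F(\cdot-t)|^2\ge\varepsilon$. Then a nonzero holomorphic function vanishes on a real set of positive measure, which is impossible. $\square$

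For $n=1$ we extend $\gamma$ to $\mathbb R$ by its defining integral. Then
$$\gamma(x)=\int\tilde\gamma(t)e^{\mathrm itx}dt,\qquad|\tilde\gamma(t)|\lesssim\langle t\rangle^{-2m-1}.\tag{18}$$
In any dimension put $U_N\theta=\gamma\,(G*\theta)$, so that $T_N=\mathcal I_NU_N$.

**Lemma 5.** *Let $n=1$ and $M\ge2m$, and let Assumption 1 hold. Then $\|U_N\|\lesssim\sqrt N$ and $\|T_N-U_N\|=o(N^{\kappa+1/2})$.*

*Proof.* Let $|\theta|\le N^{-1/2}$, and put
$$v(\omega)=1+\frac{\langle\omega\rangle^2}{N^2},\qquad \|c\|_*^2=\int\langle\omega\rangle^{-4m}v\,|\hat c|^2 .$$
The functions $\hat\theta$ and $\hat c$ have period $2\pi K$. Summing over periods, and using Parseval's identity and (1), gives
$$\int|\hat\theta|^2/v\lesssim1,\qquad \|c\|_*^2\lesssim\int_{|\omega|\le\pi K}\langle\omega\rangle^{-4m}|\hat c|^2\lesssim N^{2(M-2m)}c'G_Nc.\tag{19}$$
Since $\langle\omega\rangle^{-2m}v\le\langle\omega\rangle^{-2}+N^{-2}$, the first estimate gives $\|g*\theta\|_m\lesssim1$. This proves the bound on $U_N$. By (9), it remains to show that $\|(T_N-U_N)\theta\|_m=o(N^{M-2m})$ uniformly in $\theta$.

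Fix large $A$ and $\Omega$, and let $N\ge\Omega$. Split $\gamma=\gamma_1+\gamma_2$ at $A$ and $g=g_1+g_2$ at $\Omega$. Then
$$U_N\theta=\gamma_1(g_1*\theta)+u,\qquad u=\gamma_2(g*\theta)+\gamma_1(g_2*\theta).$$
The first term is bounded in $H^{M+1}[0,1]$, so its interpolation error tends to zero uniformly by (10). By (18), $\|\gamma_2\|_{H^{2m}(\mathbb R)}\lesssim A^{-1/2}$. Together with (19), this gives $\|u\|_m\lesssim A^{-1/2}+\Omega^{-1}$.

To bound the interpolant of $u$, we use
$$\|\mathcal I_Nu\|_G=\sup\Big\{\sum_ic_iu(x_i):c'G_Nc=1\Big\}.$$
Take such a vector $c$, and let $c^{(j)}$ have entries $\gamma_j(x_i)c_i$. The Cauchy–Schwarz inequality and (19) give
$$\Big|\sum_ic_iu(x_i)\Big|^2\lesssim\|c^{(2)}\|_*^2+\int_{|\omega|>\Omega}S^2v\,|\hat c^{(1)}|^2.\tag{20}$$

The quantity $\|c\|_*^2$ is a weighted sum of the squared $H^{-2m}(\mathbb R)$ and $H^{1-2m}(\mathbb R)$ norms of the measure with masses $c_i$ at the nodes. By Leibniz's rule and duality, multiplication by $\gamma_2$ has norm $O(A^{-1/2})$ on both spaces. So the first term on the right of (20) is $O(A^{-1})\|c\|_*^2$.

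Since $\hat c^{(1)}(\omega)=\int_{|t|\le A}\tilde\gamma(t)\hat c(\omega-t)dt$, the second term is at most a constant times
$$\sup_{|t|\le A}\int_{|\omega|>\Omega}S(\omega)^2v(\omega)|\hat c(\omega-t)|^2d\omega .\tag{21}$$
Put $\phi=S\langle\omega\rangle^{2m}/L$, so that $0\le\phi\le1$ and $S^2\lesssim\phi\langle\omega\rangle^{-4m}$. Apply Lemma 4, translated to each interval $[j,j+1]$ that meets $|\omega|>\Omega$, with $F=\hat c$. Multiply by $\langle j\rangle^{-4m}v(j)$ and sum over $j$.

The function $\hat c$ is reproduced by convolution with the Fourier transform of a smooth cutoff equal to one on $[0,1]$. Hence
$$\sup_{|z-j|<A+2}|\hat c(z)|^2\lesssim_A\int\langle\omega-j\rangle^{-4m-2}|\hat c(\omega)|^2d\omega ,$$
and the suprema contribute $O_A(\varepsilon)\|c\|_*^2$ in total. The remaining terms contribute a constant times
$$\Lambda\int_{|\omega|>\Omega-1}S\langle\omega\rangle^{-2m}v\,|\hat c|^2\lesssim\Lambda\Omega^{-2}.$$
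Choosing $\varepsilon$ in terms of $A$, we bound (21) by $A^{-1}\|c\|_*^2+O_A(\Omega^{-2})$.

Collecting these estimates and using (19),
$$\limsup_{N\to\infty}\ N^{2m-M}\sup_\theta\|(T_N-U_N)\theta\|_m\lesssim A^{-1/2}+O_A(\Omega^{-1}).$$
Let $\Omega\to\infty$ and then $A\to\infty$. $\square$

**Proof of Theorem 2.** From now on $\theta=(G_N+\rho I)^{-1}y$, so that $\mathbb E_\epsilon|\theta|^2\lesssim N/\rho^2$. For points a and b we take $\lambda_N\ge1/\log N$. By (2), (3) and Proposition 1, it then suffices to prove
$$\mathbb E_\epsilon\|\mathcal I_N(\gamma f_{\rho N})-\gamma f_{\rho N}\|_s^2\to0.\tag{22}$$

*Points a and c.* The classes increase with $M$, so for point a we may assume $M=3m-s\ge2m$. Both $T_N$ and $U_N$ are tensor powers of their one-dimensional versions. Lemma 5 therefore gives $\|T_N-U_N\|\le\varepsilon_N\sqrt N$ with $\varepsilon_N\to0$. The left side of (22) is $O((\varepsilon_NN/\rho)^2)$, and the choice
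$$\lambda_N=\max\{\sqrt{\varepsilon_N},1/\log N\}\tag{23}$$
proves point a.

If $\kappa>0$, then $M>2m$, and Lemma 5 gives $\|T_N\|=o(N^{\kappa+1/2})$ in every dimension. Point c follows from (3) and the boundedness of $\|1/D_N\|_m$.

*Point b.* We may assume that the nodes are regular. If $s<m$, increase $M$ if necessary so that $2m\le M<3m-s$. If $s=m$, then $M<2m$.

Let $R=1/\Delta$. Split $\gamma=\gamma_1+\gamma_2$ at $R$, and split $g=g_1+g_2+g_3$ at $R$ and at $N^Q$. With $f_j=g_j*\theta$, write $\gamma f_{\rho N}=u_1+u_2+u_3$, where
$$u_1=\gamma_1f_1,\qquad u_2=\gamma_2f_1+\gamma f_2,\qquad u_3=\gamma f_3 .$$
We have $\|u_3\|_m\lesssim N^{(1-Q)/2}|\theta|$. By (6), its contribution to (22) tends to zero if the constant $Q$ is large enough.

By (7) and (18), $f_1$ and $u_1$ have $H^{2m}(\mathbb R)$ norms $O(\sqrt N|\theta|)$, and the frequencies of $u_1$ are at most $2R$. If $s<m$, then (9) gives
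$$\|\mathcal I_Nu_1-u_1\|_s\lesssim\Delta^{m-s}\|u_1\|_{H^M}\lesssim R^\kappa\sqrt N|\theta| .$$
If $s=m$, the inclusion $H^{2m}[0,1]\subset\mathcal H_G$ is compact, and (10) applies. In both cases the error is at most $\varepsilon_N\sqrt N|\theta|$ for a deterministic $\varepsilon_N\to0$. The choice (23) disposes of this term.

It remains to treat $u_2$, for which clusters of nodes matter. We claim that, for almost every sequence of nodes, there is a noise-dependent $Y$ with
$$\|u_2\|_{C^j[0,1]}\le YN^{j-2m}\quad(0\le j\le2m-1),\qquad\mathbb E_\epsilon Y^2\le N^{O(\delta)}.\tag{24}$$
For $\gamma_2f_1$ this follows from $\|\gamma_2\|_{C^j}\lesssim R^{j-2m}$ and the bound on $f_1$. Since $\gamma\in C^{2m-1}$, it is enough to consider $f_2$.

Let $\psi=g_2^{(j)}$. By (1), there is $B=N^{j+1-2m+O(\delta)}$ such that
$$\sup|\psi|\le B,\qquad N\int_{\mathbb R}\psi^2\le B^2,\qquad N\Big|\int_I\psi\Big|\le B\quad\text{for every interval }I.$$
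Bernstein's inequality and the Borel–Cantelli lemma give, almost surely for large $N$,
$$\sum_i\psi(x-x_i)^2\le N^\delta B^2,\qquad\Big|\sum_{x_i\le t}\psi(x-x_i)\Big|\le N^\delta B\qquad(x,t\in[0,1]).$$
A net of polynomial size suffices here, because $\psi$ has Lipschitz constant $N^{O(1)}$ and the nodes are $N^{-4}$-separated.

Now $\rho\theta_i=\epsilon_i+(f-f_{\rho N})(x_i)$. The first bound and the Gaussian maximal inequality on the net control the noise part of $\rho f_2^{(j)}$. By summation by parts, the second bound shows that the other part is $O(N^\delta B)\|f-f_{\rho N}\|_1$. Proposition 1 and $\rho\ge N/\log N$ now give (24).

Order the nodes, and put $J=3m$ and $k=2m-1$. There is a function $w$ that interpolates $u_2$ at the nodes and satisfies
$$\|w^{(J)}\|_0^2\lesssim\sum_i(x_{i+J}-x_i)\,\big|u_2[x_i,\dots,x_{i+J}]\big|^2 ,\tag{25}$$
where the brackets denote divided differences and the constant depends only on $J$. This is the dual form of de Boor's theorem that B-splines, normalized in $\mathbb L^2$, are a Riesz system uniformly in the knots [1].

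Let $d_1\le\dots\le d_J$ be the sorted gaps among $x_i,\dots,x_{i+J}$. Any $p+1$ of these nodes span a length of at least $d_p$. The recursion for divided differences therefore bounds the $i$-th term of (25) by a constant times
$$\|u_2\|_{C^k}^2\;d_J\prod_{p=k+1}^Jd_p^{-2}\le\|u_2\|_{C^k}^2\,N^{4\delta}F,\qquad F=d_1^{\,\delta}\,d_J\prod_{p=k+1}^Jd_p^{-2}.$$

Sum $F$ over all sets of $J+1$ nodes whose gaps are at most $2\Delta$. The expectation of this sum is at most a constant times
$$N^{J+1}\int_{0<d_1\le\dots\le d_J\le2\Delta}F\ \lesssim\ N^{J+1}\Delta^{2k-J+1+\delta}\le N^{2(J-k)+O(\delta)} .$$
The iterated integral converges because $J-1\le2k$. Indeed, the exponent after $p<J$ integrations is $p+\delta-2(p-k)_+>0$, and the final exponent is $m-1+\delta>0$.

Apply Markov's inequality, with an extra factor $N^\delta$, and the Borel–Cantelli lemma along powers of two. The bound $N^{2(J-k)+O(\delta)}$ then holds almost surely along that sequence. It covers the intermediate values of $N$, since their sets of consecutive nodes are among the sets counted at the next power of two.

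It follows from (24) and (25) that $\|w^{(J)}\|_0\le YN^{J-2m+O(\delta)}$. By (8), $\|w\|_0\le YN^{-2m+O(\delta)}$. Since $M<J$, interpolation of Sobolev norms gives
$$\|\mathcal I_Nu_2\|_m\lesssim\|w\|_G\lesssim\|w\|_{H^M}\le YN^{M-2m+O(\delta)} .$$
By (24), $\|u_2\|_m$ obeys the same bound. Hence (9) yields $\|\mathcal I_Nu_2-u_2\|_s\le YN^{\kappa+O(\delta)}$. Since $\kappa<0$, taking $\delta$ small proves (22). $\square$
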